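# A Short Proof of the Decomposition Theorem for Effective Dimensions of Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical latent class (HLC) model is a Bayesian network on a tree in which only the leaves are observed. Zhang and Kočka showed that the effective dimension of a regular HLC model can be obtained by cutting the model at an edge between two latent nodes and treating the two pieces separately. Their proof constructs compatible bases for the column spaces of three Jacobian matrices.

We give a short, self-contained proof of the full theorem that uses null spaces instead. The observed distribution is a product of three matrices. The product rule, followed by cancellation of the two outer factors, shows that the null space for the whole model is the direct sum of the null spaces for the pieces.

## 1. Introduction

Hierarchical latent class (HLC) models (Zhang, 2002) explain the dependence among discrete observed variables by a tree of discrete latent variables. With a single latent variable one gets a latent class (LC) model. To compare such models on data, one needs a measure of their complexity. Counting parameters can overstate it, because some changes of the parameters cannot be seen in the observed distribution. Geiger *et al.* (1996) therefore proposed to use the *effective dimension*, the rank of the Jacobian matrix of the map from parameters to observed probabilities. This matrix has exponentially many rows, so it is desirable to compute its rank piece by piece.

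Kočka and Zhang (2002) found a way to do so, and Zhang and Kočka (2004) gave a more detailed treatment. Their theorem reduces the effective dimension of a regular HLC model to those of two smaller models, and ultimately to those of LC models. Both papers follow the same plan. They show that the Jacobian columns belonging to one edge are independent, extend these columns to a basis for each smaller model, and merge the two bases. The merged list is shown to be independent by contradiction, through the study of a hypothetical linear relation at special parameter values. We know of no other proof of the theorem in this generality.

Cutting a model at an edge is also common in algebraic phylogenetics. Allman and Rhodes (2008) and Draisma and Kuttler (2009) write the observed distribution as a matrix product in order to find the equations of tree models. Gross *et al.* (2023) compute dimensions of group-based network models by cutting edges, using toric fiber products. Casanellas *et al.* (2026) relate the dimensions of equivariant network models to those of subnetworks. In the last two works all variables share one state space, so they do not cover HLC models with arbitrary cardinalities. We have not compared their proofs with ours in detail.

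This paper proves the theorem of Zhang and Kočka by splitting null vectors of the Jacobian matrix explicitly. The argument needs no choice of bases, no elimination over rational functions, and no specialization of linear relations. Two of its ingredients come from Zhang and Kočka (2004): the deterministic encoding of latent states in Section 5.3, and the easy inclusions at the start of Section 5.4. Both are proved here. Differentiating a product of three matrices and then inverting the outer factors on one side is a standard device for low-rank matrices (see, e.g., Koch and Lubich, 2007). Our contribution is the observation that this device replaces the whole basis argument.

Sections 2 and 3 define effective dimension and regularity. The theorem is stated in Section 4 and proved in Section 5. Section 6 treats trees with observed internal nodes, and Section 7 closes with some remarks.

## 2. Effective Dimensions of Bayesian Networks

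All variables have finitely many states, and $|X|$ is the number of states of $X$. A Bayesian network model $M$ is parameterized by its conditional probability tables, with one entry of each distribution omitted. The number of these parameters is the *standard dimension* $ds(M)$. We let the parameter vector $\theta$ range over the open set $\Theta \subseteq \mathbb{R}^{ds(M)}$ on which all table entries are positive.

The joint probabilities of the observed variables are polynomials in $\theta$. Let $J_M(\theta)$ be their Jacobian matrix, with one row for each joint state and one column for each parameter. The rows sum to zero, so the customary omission of one row affects neither the rank nor the null space.

The *effective dimension* $de(M)$ is the largest rank of $J_M(\theta)$ on $\Theta$. A nonzero polynomial vanishes only on a set of measure zero. Applying this fact to a minor of $J_M$, we see that the rank equals $de(M)$ almost everywhere, in agreement with the usual definition. We call

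$$\delta(M) = ds(M) - de(M)$$

the *deficiency* of $M$. By the rank–nullity theorem, it is the dimension of the null space of $J_M(\theta)$ for almost every $\theta$.

## 3. HLC Models and Regularity

An *HLC model* is a Bayesian network on a rooted tree whose childless nodes are observed and whose remaining nodes are latent. Following Zhang and Kočka (2004), we call it *regular* if each latent node $W$, with neighbors $W_1, \ldots, W_k$, satisfies

$$|W| \le \frac{\prod_{i=1}^k |W_i|}{\max_{i} |W_i|}, \tag{1}$$

with strict inequality whenever $k=2$ and $W_1$ or $W_2$ is latent.

## 4. Effective Dimensions of HLC Models

Let $M$ be an HLC model with at least two latent nodes. Let $X$ be its root and let $Z$ be a latent child of $X$. The *$Z$-branch* consists of the proper descendants of $Z$. The *$X$-branch* consists of all remaining nodes other than $X$ and $Z$. Write $\mathbf{O}$ and $\mathbf{Y}$ for the sets of observed variables in the $X$-branch and the $Z$-branch respectively.

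We form two smaller HLC models. Model $M_1$ results from deleting the $Z$-branch and declaring $Z$ observed. Model $M_2$ results from deleting the $X$-branch, declaring $X$ observed, and taking $Z$ as the root.

**Theorem 1 (Zhang and Kočka)** *If $M$ is a regular HLC model with at least two latent nodes, then $M_1$ and $M_2$ are regular and*

$$de(M) = de(M_1) + de(M_2) - [ds(M_1) + ds(M_2) - ds(M)]. \tag{2}$$

*Equivalently, $\delta(M) = \delta(M_1) + \delta(M_2)$.*

By induction, $\delta(M)$ is the sum of the deficiencies of the LC models formed by each latent node and its neighbors. For instance, Kočka and Zhang (2002) consider a model of standard dimension 41 whose three LC models have deficiencies 3, 12 and 3. Its effective dimension is $41-18=23$.

## 5. Proof of Main Result

We first write down the null spaces of the three Jacobian matrices. We then derive the theorem from two claims, which are proved afterwards.

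### 5.1 Null Spaces of Jacobian Matrices

In all three models we use the joint table $P(X,Z)$ to parameterize the edge between $X$ and $Z$. It replaces $P(X)$ and $P(Z|X)$ in $M$ and $M_1$, and it replaces $P(Z)$ and $P(X|Z)$ in $M_2$. On positive tables this change of coordinates is smooth and has a smooth inverse, so it preserves the number of parameters and the rank of the Jacobian matrix.

Let $\alpha$ and $\beta$ be the parameters of the conditional tables of the nodes in the $X$-branch and the $Z$-branch respectively. Define matrices $A$, $C$ and $B$ by

$$A_{\mathbf{o}x} = P(\mathbf{o}|x), \qquad C_{xz} = P(x,z), \qquad B_{z\mathbf{y}} = P(\mathbf{y}|z).$$

The entries of $A$ are polynomials in $\alpha$ alone, and those of $B$ are polynomials in $\beta$ alone. The observed distributions of $M$, $M_1$ and $M_2$ are

$$P(\mathbf{O},\mathbf{Y}) = ACB, \qquad P(\mathbf{O},Z) = AC, \qquad P(X,\mathbf{Y}) = CB.$$

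Fix $\theta = (\alpha, C, \beta)$. A direction in the parameter space is a triple $(u,c,v)$, where $u$ is a direction for $\alpha$, $v$ is a direction for $\beta$, and $c$ is an $|X| \times |Z|$ matrix whose entries sum to zero. Write $a$ for the derivative of $A$ along $u$, and $b$ for the derivative of $B$ along $v$. By the product rule, the null spaces of $J_M$, $J_{M_1}$ and $J_{M_2}$ are

$$
\begin{aligned}
N &= \{(u,c,v) : aCB + AcB + ACb = 0\},\\
N_1 &= \{(u,c,0) : aC + Ac = 0\},\\
N_2 &= \{(0,c,v) : cB + Cb = 0\}.
\end{aligned}
$$

Here the vectors of $N_1$ and $N_2$ have been padded with zeros for the parameters that $M_1$ and $M_2$ lack.

### 5.2 Proof of Theorem 1

A latent node of $M_1$ or $M_2$ has the same neighbors as in $M$, and no observed node has become latent. Hence both models are regular. Equation (2) follows from two claims.

**Claim 1**: For almost every $\theta$, the matrix $A$ has a left inverse and the matrix $B$ has a right inverse.

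**Claim 2**: At every $\theta$ where these inverses exist, $N = N_1 \oplus N_2$.

Indeed, for almost every $\theta$ the inverses exist and the spaces $N$, $N_1$ and $N_2$ have dimensions $\delta(M)$, $\delta(M_1)$ and $\delta(M_2)$. Taking dimensions in Claim 2 at one such $\theta$ gives $\delta(M) = \delta(M_1) + \delta(M_2)$. $\square$

### 5.3 Proof of Claim 1

Erase the edge between $X$ and $Z$, which leaves two trees rooted at $X$ and $Z$. The children of a latent node $W$ in these trees are all but one of its neighbors in $M$. By (1), they have at least $|W|$ joint states. So we can choose their tables to be deterministic, with different states of $W$ producing different joint states of the children. Do this for every latent node.[^1]

Now $X$ determines $\mathbf{O}$. Conversely, each latent node can be read off from its children, so by working upward from the leaves we recover $X$ from $\mathbf{O}$. The columns of $A$ are therefore distinct standard unit vectors, and $A^TA = I$. In the same way $BB^T = I$.

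Thus the polynomial $\det(A^TA)\det(BB^T)$ in $(\alpha,\beta)$ takes the value 1 somewhere. It is not the zero polynomial, so it is nonzero almost everywhere in $\Theta$. Wherever it is nonzero, $(A^TA)^{-1}A^T$ and $B^T(BB^T)^{-1}$ are the required inverses. $\square$

[^1]: An empty set of variables has one joint state. If $Z$ is the only child of $X$, then (1) forces $|X|=1$, and $A$ is the $1\times 1$ identity matrix.

### 5.4 Proof of Claim 2

Multiplying the equation of $N_1$ by $B$ on the right shows that $N_1 \subseteq N$. Multiplying the equation of $N_2$ by $A$ on the left shows that $N_2 \subseteq N$. A vector in $N_1 \cap N_2$ has the form $(0,c,0)$ with $Ac = 0$, and so it is zero.

It remains to split an arbitrary $(u,c,v) \in N$. We have

$$aCB + AcB + ACb = 0. \tag{3}$$

Let $R$ be a right inverse of $B$, and put $e = -CbR$. Multiplying (3) by $R$ on the right gives

$$aC + A(c-e) = 0. \tag{4}$$

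Multiply (4) by $B$ on the right and subtract the result from (3). This leaves $A(eB + Cb) = 0$. Since $A$ has a left inverse,

$$eB + Cb = 0. \tag{5}$$

Each column of $A$ sums to one for all $\alpha$, so each column of $a$ sums to zero. Adding up all entries in (4) thus shows that the entries of $c-e$ sum to zero, and hence so do those of $e$. Both terms on the right of

$$(u,c,v) = (u,\,c-e,\,0) + (0,\,e,\,v)$$

are therefore directions in the parameter space. The first lies in $N_1$ by (4), and the second lies in $N_2$ by (5). $\square$

## 6. Effective Dimensions of Trees

To handle tree models in which some internal nodes are observed, Zhang and Kočka (2004) supplement Theorem 1 with a second result. For completeness, we give their argument for it in the language of null spaces.

**Theorem 2 (Zhang and Kočka)** *Let $Y$ be an observed internal node of a tree model $M$. Let $M_1, \ldots, M_k$ be the submodels obtained by splitting $M$ at $Y$, each of which retains $Y$. Then*

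$$de(M) = \sum_{i=1}^k de(M_i) - (k-1)(|Y|-1).$$

**Proof**: Moving the root across an edge is a change of coordinates of the kind used in Section 5.1, so we may root all the models at $Y$. Let $\mathbf{O}_i$ be the set of observed variables of $M_i$ other than $Y$. The observed distribution of $M$ is $P(Y)\prod_i P(\mathbf{O}_i|Y)$.

On $\Theta$, this product and the list of its factors are smooth functions of each other. A direction is therefore a null vector of $J_M$ exactly when every factor has derivative zero along it. The factor $P(Y)$ has no nonzero null direction among its own parameters, and the factors depend on disjoint groups of parameters. Hence the null space of $J_M$ is the direct sum of the null spaces for the factors $P(\mathbf{O}_i|Y)$.

The same reasoning identifies the $i$-th summand with the null space of $J_{M_i}$, so $\delta(M) = \sum_i \delta(M_i)$. The theorem follows because $ds(M) = \sum_i ds(M_i) - (k-1)(|Y|-1)$. $\square$

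## 7. Concluding Remarks

The theorem of Zhang and Kočka has a simple explanation. At almost every parameter value, each first-order change of the parameters that is invisible in $M$ is, in exactly one way, the sum of a change invisible in $M_1$ and a change invisible in $M_2$.

The proof yields a little more than the theorem. Claim 2 holds pointwise, so the nullities of the Jacobian matrices add up at every $\theta$ where $A$ has full column rank and $B$ has full row rank, even if the Jacobian ranks are not maximal there. Moreover, the strictness clause in the definition of regularity is not needed for equation (2).

Inequality (1) is used only in Claim 1, but it cannot simply be dropped. Consider the chain $O \leftarrow X \rightarrow Z \rightarrow Y$ with $|O|=|Y|=2$ and $|X|=|Z|=3$. Each of $M$, $M_1$ and $M_2$ can represent every distribution of its observed variables. The left side of (2) is therefore 3, whereas the right side is $5+5-8=2$.
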